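\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,bbm,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Tbb}{\mathbb{T}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\kernel}{\mathbbm{k}}
\newcommand{\Hk}{\mathscr{H}_{\kernel}}
\newcommand{\Bk}{\mathscr{B}_{\kernel}}
\newcommand{\Lone}{\mathscr{L}^1}
\newcommand{\Dom}{\mathscr{D}}
\newcommand{\Nk}{\mathcal{N}}
\newcommand{\Lu}[1]{\mathrm{L}^{u}_{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\drm}{\,\mathrm{d}}
\newcommand{\tr}{{\mathsf{T}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle_{\Hk}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The Existence and Uniqueness of Kernel-Based Impulse Response Estimates for Unbounded Stochastic Inputs}
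\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based identification estimates an impulse response by regularized regression in a reproducing kernel Hilbert space (RKHS), and it relies on the convolution operators being continuous on that space. Continuity is known to hold for all bounded inputs exactly when the kernel is stable. This leaves out common excitations such as Gaussian white noise. This paper finds the necessary and sufficient condition that replaces boundedness, for Mercer kernels in discrete and continuous time. To each measurable input process with locally integrable paths, we associate an event defined through second moments. For each stable kernel and fixed sampling instants, almost surely on this event, the convolution operators are continuous and the estimate exists uniquely. Conversely, there is an integrable kernel for which, almost surely outside this event, continuity fails and no estimate exists for almost every output vector. In particular, a stationary ergodic input gives an almost surely well-posed problem for every stable kernel if and only if its variance is finite. For each $p\in[1,2]$, we also characterize the kernels that give almost sure continuity for all inputs with bounded $p$th moments.
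\end{abstract}

\section{Introduction}\label{sec:introduction}
System identification builds models of dynamical systems from recorded signals. In its classical theory, the input is often a stochastic process with uniformly bounded second moments, whose realizations may well be unbounded \cite{ljung}. Reproducing kernel Hilbert spaces (RKHSs) \cite{aronszajn} offer a general setting for estimating a function from finitely many linear measurements, provided that these measurements are continuous functionals \cite{wahba}.

Pillonetto and De Nicolao \cite{pillonetto2010} connected the two subjects by estimating impulse responses in an RKHS of stable systems; see \cite{pillonetto2014,dinuzzo} for the resulting framework. Three classes of kernels have since received particular attention. The \emph{stable} kernels, whose RKHSs contain only integrable functions, are characterized in \cite{carmeli}. The \emph{integrable} kernels form a strictly smaller class \cite{bisiacco2020,bisiacco2023}. Smaller still is the class of \emph{diagonally square root integrable} (DSRI) kernels \cite{dsri}, which contains the usual tuned/correlated and stable spline kernels. Khosravi and Smith \cite{source} proved that the convolution operators are continuous, and hence that the estimate exists uniquely, when the kernel is integrable and the input is bounded. Pillonetto and Bisiacco \cite{representer} then showed that the representer theorem holds for every bounded input if and only if the kernel is stable. These two papers are the closest to the present one, and they settle the question for bounded inputs.

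Boundedness, however, is a serious restriction. Almost every realization of discrete-time Gaussian white noise is unbounded in the past, so the above results apply to it with probability zero. Moreover, each unbounded realization violates continuity for some integrable kernel, so the restriction cannot be lifted one realization at a time. This paper determines exactly what is required of an input process $u$ with locally integrable paths. We define an event $\Omega_u$ in terms of second moments. For every stable Mercer kernel, continuity holds almost surely on $\Omega_u$, and for a suitable integrable kernel, it fails almost surely outside $\Omega_u$ (Theorem~\ref{thm:main}). The same event governs the existence of the estimate (Corollary~\ref{cor:existence}). For stationary ergodic inputs, the condition reduces to finite variance (Corollary~\ref{cor:ergodic}). For inputs with bounded second moments, we obtain a mean-square bound on the operator norm with the optimal constant. Finally, we characterize the kernels that accommodate all inputs with bounded $p$th moments (Theorem~\ref{thm:p}). These classes increase strictly from the DSRI kernels at $p=1$ to the stable kernels at $p=2$. Our tools come from the factorization theory of Grothendieck, Nikishin and Maurey \cite{grothendieck,nikishin,maurey}, and we indicate below where each enters. Related questions on the unconditional convergence of random series are studied in \cite{kvaratskhelia}.

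\section{Notation and Preliminaries}
The time set $\Tbb$ is $\Zbb_+$ or $\Rbb_+$, and correspondingly $\Tbb_\pm$ is $\Zbb$ or $\Rbb$. Integrals in time are taken with respect to the counting measure or the Lebesgue measure, and they extend over $\Tbb$ unless indicated otherwise. Intervals are understood as subsets of the time set. The integrable functions on $\Tbb$ form the space $\Lone$, with norm $\|\cdot\|_1$. A \emph{density} is a non-negative $w\in\Lone$ with $\|w\|_1=1$. We write $\one_A$ for the indicator of a set $A$, and $|\cdot|_q$ for the $\ell^q$ norm of a finite vector.

An \emph{input} is a jointly measurable real process $u=(u_s)_{s\in\Tbb_\pm}$, on some probability space $(\Omega,\mathscr{F},\Pbb)$, whose paths are locally integrable. The last requirement is automatic in discrete time. Deterministic signals correspond to a one-point space $\Omega$. For $\tau\in\Tbb_\pm$, the \emph{convolution operator}
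\begin{equation}
\Lu{\tau}(g):=\int g_s u_{\tau-s}\drm s
\end{equation}
is defined, for each realization of $u$, on those $g$ for which the integral converges absolutely.

We use two classical results. The first is Sion's minimax theorem \cite{sion}, in the following special case. If $\mathcal K$ and $\mathcal X$ are non-empty convex subsets of a Hilbert space and $\mathcal K$ is weakly compact, then
\begin{equation}\label{eqn:minimax}
\min_{\rho\in\mathcal K}\sup_{X\in\mathcal X}\langle\rho,X\rangle
=\sup_{X\in\mathcal X}\min_{\rho\in\mathcal K}\langle\rho,X\rangle .
\end{equation}
The second is Maurey's factorization theorem.

\begin{theorem}[{\cite{maurey}; see also \cite[Sec.~7.1]{albiac}}]\label{thm:maurey}
Let $E$ be a Banach space, $1<q<\infty$ and $0<C<\infty$. Suppose that a linear map $F:E\to\Lone$ satisfies
\begin{equation*}
\Big\|\Big(\sum_j|Fx_j|^q\Big)^{1/q}\Big\|_1\le C\Big(\sum_j\|x_j\|_E^q\Big)^{1/q}
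\end{equation*}
for all finite families $(x_j)$ in $E$. Then there is a density $w$ such that, for every $x\in E$, the function $Fx$ vanishes almost everywhere on $\{w=0\}$ and
\begin{equation*}
\int_{\{w>0\}}|(Fx)_s|^q\,w_s^{1-q}\drm s\le C^q\|x\|_E^q .
\end{equation*}
\end{theorem}

\section{Kernel-Based System Identification with Stochastic Inputs}\label{sec:problem}
Suppose that a causal linear time-invariant system is driven by an input $u$, and that its output is recorded at fixed instants $t_1,\ldots,t_n\in\Tbb_\pm$. The measurements form a vector $y\in\Rbb^n$. We treat $y$ as arbitrary, so nothing is assumed about the noise or its dependence on the input. The candidate impulse responses are specified by a kernel.

\begin{definition}[\cite{pillonetto2014,dsri}]
A \emph{Mercer kernel} is a symmetric positive semi-definite function $\kernel:\Tbb\times\Tbb\to\Rbb$, required to be continuous when $\Tbb=\Rbb_+$. Its RKHS $\Hk$ is the unique Hilbert space of functions on $\Tbb$ that contains the sections $\kernel_t=\kernel(t,\cdot)$ and in which $\inner{g}{\kernel_t}=g_t$ for all $g$ and $t$. The kernel is called \emph{stable} if $\Hk\subseteq\Lone$, \emph{integrable} if $\iint|\kernel(s,t)|\drm s\drm t<\infty$, and \emph{DSRI} if $\int\kernel(s,s)^{1/2}\drm s<\infty$.
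\end{definition}

All kernels in this paper are Mercer kernels. Thus $\Hk$ is separable, and its elements are continuous when $\Tbb=\Rbb_+$. Every DSRI kernel is integrable, and every integrable kernel is stable \cite{dinuzzo,dsri}. We denote the closed unit ball of $\Hk$ by $\Bk$, and note that
\begin{equation}\label{eqn:sigma}
\sup_{g\in\Bk}|g_s|=\kernel(s,s)^{1/2},\qquad s\in\Tbb .
\end{equation}

For an unbounded input, the convolution may be undefined at some elements of $\Hk$. Therefore, when we say that $\Lu{\tau}$ is \emph{continuous on $\Hk$}, we mean that it is defined on all of $\Hk$ and bounded there. Let $\Dom$ be the linear subspace of $\Hk$ on which $\Lu{t_1},\ldots,\Lu{t_n}$ are all defined. Given $\lambda>0$, the estimation problem reads
\begin{equation}\label{eqn:problem}
\min_{g\in\Dom}\ \mathcal J(g):=\sum_{i=1}^n\big(\Lu{t_i}(g)-y_i\big)^2+\lambda\|g\|_{\Hk}^2 .
\end{equation}
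For a stable kernel and a bounded input, we have $\Dom=\Hk$, and \eqref{eqn:problem} is the problem considered in \cite{source}. The next lemma relates its solvability to continuity. Part i) is the usual representer theorem \cite{wahba,pillonetto2014}.

\begin{lemma}\label{lem:solvability}
Fix a kernel and a realization of the input.

\emph{i)} Suppose that each $\Lu{t_i}$ is continuous on $\Hk$, with Riesz representer $\varphi_{t_i}$. Then, for every $y\in\Rbb^n$, the unique solution of \eqref{eqn:problem} is
\begin{equation}\label{eqn:solution}
g^\star=\sum_{i=1}^n c_i\varphi_{t_i},\qquad c=(\mathrm O+\lambda\mathbb I)^{-1}y,
\end{equation}
where $\mathrm O_{ij}=\inner{\varphi_{t_i}}{\varphi_{t_j}}$ and $\mathbb I$ is the identity matrix.

\emph{ii)} Suppose that some $\Lu{t_i}$ is unbounded on $\Dom\cap\Bk$. Then the vectors $y$ for which \eqref{eqn:problem} has a solution form a proper linear subspace of $\Rbb^n$.
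\end{lemma}
\begin{proof}
See Appendix~\ref{apn:solvability}.
\end{proof}

It remains to find out \emph{for which input processes the convolution operators are almost surely continuous}. The next section answers this question.

\section{Almost Sure Continuity of Convolution Operators}\label{sec:continuity}
The answer is expressed through the following notion, which does not involve the kernel.

\begin{definition}\label{def:event}
An event $A\in\mathscr F$ is \emph{regular} for the input $u$ if there is an integer $T\ge0$ such that
\begin{equation}
\esssup_{s\le -T}\ \Ebb\big[u_s^2\,\one_A\big]<\infty .
\end{equation}
The \emph{mean-square event} of $u$ is $\Omega_u:=\bigcup_m A_m$, where $A_1\subseteq A_2\subseteq\cdots$ are regular events whose probabilities tend to $\sup\{\Pbb(A):A\text{ is regular}\}$.
\end{definition}

Such a sequence exists because the empty event is regular and finite unions of regular events are regular. Every regular event $A$ satisfies $\Pbb(A\setminus\Omega_u)=0$, since otherwise $\Pbb(A\cup A_m)$ would exceed the supremum for large $m$. Hence $\Omega_u$ is unique up to a null set. In particular, $\Pbb(\Omega_u)=1$ means that the second moments of $u$ become bounded in the remote past after discarding an event of arbitrarily small probability.

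We prepare for the main theorem with four lemmas. For a kernel $\kernel$ and a measurable $v:\Tbb\to\Rbb$, set
\begin{equation}
\Nk(v):=\sup_{g\in\Bk}\int|g_sv_s|\drm s,\qquad
\kappa(\kernel):=\sup_{g\in\Bk}\|g\|_1^2 .
\end{equation}
The map $\Nk$ takes values in $[0,\infty]$. It is subadditive, positively homogeneous, and monotone in $|v|$. The first lemma rests on the closed graph argument familiar from the study of stable kernels \cite{carmeli}.

\begin{lemma}\label{lem:closed}
We have $gv\in\Lone$ for all $g\in\Hk$ if and only if $\Nk(v)<\infty$. In this case, the function $\varphi=\int\kernel(\cdot,s)v_s\drm s$, defined pointwise, belongs to $\Hk$, satisfies $\|\varphi\|_{\Hk}\le\Nk(v)$, and
\begin{equation*}
\int g_sv_s\drm s=\inner{\varphi}{g},\qquad\forall g\in\Hk .
\end{equation*}
If $v$ is a jointly measurable process, then $\Nk(v)$ is a random variable, and so is $\|\varphi\|_{\Hk}$ on $\{\Nk(v)<\infty\}$.
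\end{lemma}
\begin{proof}
See Appendix~\ref{apn:closed}.
\end{proof}

Taking $v\equiv1$ shows that $\kernel$ is stable exactly when $\kappa(\kernel)<\infty$. Next, let $p\in[1,2]$ and $1/p+1/q=1$. Define $C_p(\kernel)\in[0,\infty]$ as the supremum of
\begin{equation}\label{eqn:Cp}
\int\big|\big(g^{(1)}_s,\ldots,g^{(r)}_s\big)\big|_q\drm s
\end{equation}
over all finite families $g^{(1)},\ldots,g^{(r)}\in\Hk$ such that
$\big|\big(\|g^{(1)}\|_{\Hk},\ldots,\|g^{(r)}\|_{\Hk}\big)\big|_q\le1$.

\begin{lemma}\label{lem:weight}
For every kernel, we have $C_1(\kernel)=\int\kernel(s,s)^{1/2}\drm s$ and
\begin{equation}\label{eqn:C2}
\kappa(\kernel)\le C_2(\kernel)^2\le\frac{\pi}{2}\,\kappa(\kernel).
\end{equation}
If $p\in[1,2]$ and $C_p(\kernel)<\infty$, then there is a density $w$ such that, for every measurable $v$,
\begin{equation}\label{eqn:weight}
\Nk(v)\le C_p(\kernel)\Big(\int w_s|v_s|^p\drm s\Big)^{1/p}.
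\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{apn:weight}.
\end{proof}

For $p=2$, this lemma is the little Grothendieck theorem \cite{grothendieck,pisier} applied to the inclusion $\Hk\subseteq\Lone$. In discrete time, it corresponds to a known factorization of unconditionally convergent series \cite{orno,fernandez}.

The converse direction uses kernels assembled from bumps. When $\Tbb=\Zbb_+$, a \emph{cell} is a singleton $I$, and $\psi_I:=\one_I$. When $\Tbb=\Rbb_+$, a cell is a dyadic interval $I=[j2^{-r},(j+1)2^{-r})$ with $j,r\in\Zbb_+$, and
\begin{equation*}
\psi_I(s):=2^r\psi(2^rs-j),\quad \psi(x):=6\max\{x(1-x),0\}.
\end{equation*}
In both cases, $\psi_I$ is a density that vanishes outside $I$. In continuous time, it is continuous and bounded by $\frac32\,2^r$.

\begin{lemma}\label{lem:cells}
Let $(I_j)$ be disjoint cells, only finitely many of which meet any bounded set, and let $a_j>0$ satisfy $\sum_ja_j<\infty$. Then
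\begin{equation}\label{eqn:cell_kernel}
\kernel(s,t):=\sum_ja_j\psi_{I_j}(s)\psi_{I_j}(t)
\end{equation}
is an integrable Mercer kernel, and $(a_j^{1/2}\psi_{I_j})$ is an orthonormal basis of $\Hk$. For every locally integrable $v$,
\begin{equation}\label{eqn:cell_norm}
\sup_g\Big(\int g_sv_s\drm s\Big)^2=\sum_ja_j\Big(\int\psi_{I_j}(s)v_s\drm s\Big)^2,
\end{equation}
where $g$ ranges over the compactly supported elements of $\Bk$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apn:cells}.
\end{proof}

The last lemma is the key to necessity. Outside $\Omega_u$, it makes the right-hand side of \eqref{eqn:cell_norm} large, with coefficients that do not depend on the realization.

\begin{lemma}\label{lem:large}
Let $u$ be an input, $\tau\in\Tbb_\pm$ and $v_s=u_{\tau-s}$. Given an integer $T\ge0$ and $R,\delta>0$, there are finitely many disjoint cells $I_j\subseteq[T,\infty)$ and constants $a_j>0$ with $\sum_ja_j\le1$ such that
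\begin{equation*}
S:=\sum_ja_j\Big(\int\psi_{I_j}(s)v_s\drm s\Big)^2
\end{equation*}
satisfies $\Pbb(\{S\le R\}\setminus\Omega_u)<\delta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apn:large}.
\end{proof}

We can now state the main theorem.

\begin{theorem}[Almost Sure Continuity of Convolution Operators]\label{thm:main}
Let $u$ be an input and $\tau\in\Tbb_\pm$.

\emph{i)} For every stable Mercer kernel $\kernel$, almost surely on $\Omega_u$, the operator $\Lu{\tau}$ is continuous on $\Hk$, and its Riesz representer $\varphi_\tau\in\Hk$ is given by
\begin{equation}\label{eqn:representer}
\varphi_{\tau,t}=\int\kernel(t,s)u_{\tau-s}\drm s,\qquad t\in\Tbb .
\end{equation}

\emph{ii)} There is a deterministic integrable Mercer kernel $\kernel$ such that, almost surely outside $\Omega_u$, the operator $\Lu{\tau}$ is unbounded on the compactly supported elements of $\Bk$.

\emph{iii)} If $M:=\esssup_{s\le\tau}\Ebb u_s^2<\infty$, then $\Pbb(\Omega_u)=1$, and for every stable Mercer kernel,
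\begin{equation}\label{eqn:moment}
\Ebb\|\varphi_\tau\|_{\Hk}^2\le\frac{\pi}{2}\,\kappa(\kernel)\,M .
\end{equation}
No constant smaller than $\pi/2$ is valid for all such kernels and inputs.

In particular, $\Lu{\tau}$ is almost surely continuous for every stable kernel if and only if this holds for every integrable kernel, and if and only if $\Pbb(\Omega_u)=1$.
\end{theorem}
\begin{proof}
Put $v_s=u_{\tau-s}$ for $s\in\Tbb$. An event $A$ is regular exactly when there are an integer $T\ge0$ and a constant $R<\infty$ such that
\begin{equation}\label{eqn:regular}
\Ebb[v_s^2\one_A]\le R\quad\text{for almost every }s\ge T .
\end{equation}

\textbf{Part i):} Let $\kernel$ be stable. By Lemmas~\ref{lem:closed} and~\ref{lem:weight}, we have $C_2(\kernel)^2\le\frac\pi2\kappa(\kernel)<\infty$, and \eqref{eqn:weight} holds for $p=2$ with some density $w$. Let $A$ satisfy \eqref{eqn:regular}. Tonelli's theorem gives
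\begin{equation}\label{eqn:tail}
\begin{split}
\Ebb\big[\one_A\,\Nk(v\one_{[T,\infty)})^2\big]
&\le\frac\pi2\kappa(\kernel)\int_{[T,\infty)}\!\!w_s\,\Ebb[v_s^2\one_A]\drm s\\
&\le\frac\pi2\kappa(\kernel)R .
\end{split}
\end{equation}
Thus $\Nk(v\one_{[T,\infty)})$ is finite almost surely on $A$. On the initial interval, \eqref{eqn:sigma} and local integrability give, for every path,
\begin{equation*}
\Nk(v\one_{[0,T)})\le\max_{s\in[0,T]}\kernel(s,s)^{1/2}\int_{[0,T)}|v_s|\drm s<\infty .
\end{equation*}
By subadditivity, $\Nk(v)<\infty$ almost surely on $A$. Since $\Omega_u$ is a countable union of regular events, the same holds on $\Omega_u$. Lemma~\ref{lem:closed} now yields continuity and \eqref{eqn:representer}.

\textbf{Part ii):} We choose blocks of cells recursively, starting from $T_1=0$. Given $T_m$, apply Lemma~\ref{lem:large} with $T=T_m$, $R=4^m$ and $\delta=2^{-m}$. This produces cells $I_{m,j}$, coefficients $a_{m,j}$, and a random variable $S_m$ with
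\begin{equation}\label{eqn:blocks}
\Pbb(\{S_m\le4^m\}\setminus\Omega_u)<2^{-m}.
\end{equation}
Then take an integer $T_{m+1}>T_m$ such that these cells lie in $[T_m,T_{m+1})$. The cells of all blocks are disjoint, only finitely many of them meet any bounded set, and $\sum_{m,j}2^{-m}a_{m,j}\le1$. By Lemma~\ref{lem:cells},
\begin{equation*}
\kernel(s,t):=\sum_{m\ge1}\sum_j2^{-m}a_{m,j}\,\psi_{I_{m,j}}(s)\psi_{I_{m,j}}(t)
\end{equation*}
is an integrable Mercer kernel, and
\begin{equation}\label{eqn:diverge}
\sup_g\,\Lu{\tau}(g)^2=\sum_{m\ge1}2^{-m}S_m,
\end{equation}
where $g$ ranges over the compactly supported elements of $\Bk$. By \eqref{eqn:blocks} and the Borel--Cantelli lemma, almost surely outside $\Omega_u$, we have $S_m>4^m$ for all large $m$. The series \eqref{eqn:diverge} then diverges.

\textbf{Part iii):} Here \eqref{eqn:regular} holds with $A=\Omega$, $T=0$ and $R=M$. Hence $\Pbb(\Omega_u)=1$, and \eqref{eqn:moment} follows from \eqref{eqn:tail} and $\|\varphi_\tau\|_{\Hk}\le\Nk(v)$. The optimality of the constant is shown in Appendix~\ref{apn:constant}.

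The final assertion follows from i) and ii), because integrable kernels are stable.
\end{proof}

For a deterministic input, $\Pbb(\Omega_u)=1$ exactly when $u$ is essentially bounded on some half-line $(-\infty,-T]$. This case of Theorem~\ref{thm:main} contains the main theorem of \cite{source} and its extension to stable kernels in \cite{representer}. It also shows that the exceptional null set in part i) must be allowed to depend on the kernel. Indeed, part ii) applies to any single realization that is unbounded in the remote past, viewed as a deterministic input.

The theorem has the following consequence for the estimation problem.

\begin{corollary}\label{cor:existence}
Fix an input $u$, instants $t_1,\ldots,t_n$, and $\lambda>0$.

\emph{i)} For every stable kernel, almost surely on $\Omega_u$, we have $\Dom=\Hk$, and \eqref{eqn:problem} has a unique solution for every $y\in\Rbb^n$. This solution is given by \eqref{eqn:solution} and \eqref{eqn:representer}, where
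\begin{equation*}
\mathrm O_{ij}=\int u_{t_i-t}\Big(\int\kernel(t,s)u_{t_j-s}\drm s\Big)\drm t .
\end{equation*}

\emph{ii)} There is an integrable kernel such that, almost surely outside $\Omega_u$, problem \eqref{eqn:problem} has no solution for Lebesgue-almost every $y\in\Rbb^n$.
\end{corollary}
\begin{proof}
For i), apply Theorem~\ref{thm:main}.i) at each instant, and use Lemma~\ref{lem:solvability}.i) together with $\mathrm O_{ij}=\Lu{t_i}(\varphi_{t_j})$. For ii), take the kernel of Theorem~\ref{thm:main}.ii) with $\tau=t_1$. The compactly supported elements of $\Hk$ are bounded, so they belong to $\Dom$. Hence Lemma~\ref{lem:solvability}.ii) applies almost surely outside $\Omega_u$.
\end{proof}

For stationary excitations, the mean-square event obeys a simple dichotomy.

\begin{corollary}\label{cor:ergodic}
Let $u$ be a strictly stationary ergodic input. Then $\Pbb(\Omega_u)=1$ if $\Ebb u_0^2<\infty$, and $\Pbb(\Omega_u)=0$ otherwise. Thus, in the first case, the conclusion of Corollary~\ref{cor:existence}.i) holds with probability one for every stable kernel. In the second case, the conclusion of Corollary~\ref{cor:existence}.ii) holds with probability one for some integrable kernel.
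\end{corollary}
\begin{proof}
If $\Ebb u_0^2<\infty$, then $\Omega$ is regular. Conversely, let $A$ be regular, with $\Ebb[u_s^2\one_A]\le R$ for almost every $s\le-T$. For $b>0$, the averages
\begin{equation*}
Z_m:=\frac1m\int_{(-T-m,-T]}\min\{u_s^2,b\}\drm s
\end{equation*}
converge in mean to $\Ebb\min\{u_0^2,b\}$, by the ergodic theorem. Since $\Ebb[Z_m\one_A]\le R$, we obtain $\Pbb(A)\,\Ebb\min\{u_0^2,b\}\le R$. Letting $b\to\infty$ shows that $\Ebb u_0^2=\infty$ forces $\Pbb(A)=0$.
\end{proof}

For instance, in discrete time, Gaussian white noise and stationary Gaussian ARMA inputs can be used with every stable kernel. In contrast, consider independent Student inputs with two degrees of freedom. They have finite mean, so each fixed system $g\in\Lone$ almost surely has a well-defined output. Nevertheless, there is an integrable kernel for which, almost surely, no estimate exists for almost every $y$.

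\section{Continuity for Heavy-Tailed Inputs}\label{sec:heavy}
By Corollary~\ref{cor:ergodic}, even integrability of the kernel does not suffice when the input only has moments of some order $p<2$. The next theorem gives the exact requirement. It is in the spirit of the classical link between $p$-summing operators and domination by a measure \cite{pietsch,maurey}.

\begin{theorem}[Continuity under a Moment Bound]\label{thm:p}
Let $\kernel$ be a Mercer kernel and $p\in[1,2]$. The following statements are equivalent.

\emph{a)} For every input with $\sup_s\Ebb|u_s|^p<\infty$ and every $\tau\in\Tbb_\pm$, the operator $\Lu{\tau}$ is almost surely continuous on $\Hk$.

\emph{b)} $C_p(\kernel)<\infty$.

\emph{c)} There are a density $w$ and a constant $C<\infty$ such that $\Nk(v)^p\le C\int w_s|v_s|^p\drm s$ for every measurable $v$.

For $p=1$, these statements hold exactly for the DSRI kernels. For $p=2$, they hold exactly for the stable kernels.
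\end{theorem}
\begin{proof}
Lemma~\ref{lem:weight} shows that b) implies c), and it identifies the kernels satisfying b) for $p=1$ and $p=2$. If c) holds and $v_s=u_{\tau-s}$, then $\Ebb\,\Nk(v)^p\le C\sup_s\Ebb|u_s|^p$. Hence a) follows from Lemma~\ref{lem:closed}.

Now assume a). The constant input shows that $\kernel$ is stable. Suppose that $C_p(\kernel)=\infty$, and fix $m\ge1$. There are $g^{(1)},\ldots,g^{(r)}\in\Hk$ with $|(\|g^{(j)}\|_{\Hk})_j|_q\le1$ such that $G_s:=|(g^{(j)}_s)_j|_q$ satisfies $\|G\|_1>4^m$. Choose measurable functions $h^{(j)}\ge0$ with
\begin{equation*}
\sum_j\big(h^{(j)}_s\big)^p\le1,\qquad\sum_jh^{(j)}_s|g^{(j)}_s|=G_s,\qquad s\in\Tbb .
\end{equation*}
For $p>1$, take $h^{(j)}=(|g^{(j)}|/G)^{q-1}$ where $G>0$, and zero elsewhere. For $p=1$, take the indicator of the set where $j$ is the first index with $|g^{(j)}|=G$.

Since $h^{(j)}\le1$ and $\kernel$ is stable, the numbers $\nu_j:=\Nk(h^{(j)})$ are finite. With $\nu:=|(\nu_j)_j|_p$, H\"older's inequality gives
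\begin{equation*}
4^m<\sum_j\int h^{(j)}_s|g^{(j)}_s|\drm s\le\sum_j\nu_j\|g^{(j)}\|_{\Hk}\le\nu .
\end{equation*}
Let $J$ be a random index in $\{j:\nu_j>0\}$ with $\Pbb(J=j)=(\nu_j/\nu)^p$, and set $V^{(m)}:=(\nu/\nu_J)h^{(J)}$. Then every realization satisfies $\Nk(V^{(m)})=\nu>4^m$, whereas
\begin{equation*}
\Ebb\big(V^{(m)}_s\big)^p\le\sum_j\big(h^{(j)}_s\big)^p\le1,\qquad s\in\Tbb .
\end{equation*}

Realize all the $V^{(m)}$ on a product probability space, and let $V:=\sum_{m\ge1}2^{-m}V^{(m)}$. Minkowski's inequality gives $\Ebb V_s^p\le1$ for every $s$. By Tonelli's theorem, almost every path of $V$ is locally integrable, and in particular finite almost everywhere. Replace the remaining paths, and all infinite values, by zero. Then $u_{-s}:=V_s$ for $s\ge0$, and $u_s:=0$ for $s>0$, defines an input with $\sup_s\Ebb|u_s|^p\le1$. Since the summands of $V$ are non-negative, almost surely
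\begin{equation*}
\Nk(V)\ge2^{-m}\Nk(V^{(m)})>2^m,\qquad\forall m\ge1 .
\end{equation*}
By Lemma~\ref{lem:closed}, the operator $\Lu{0}$ is almost surely undefined at some element of $\Hk$. This contradicts a).
\end{proof}

By a), these classes of kernels grow with $p$. They grow strictly, even among integrable kernels, because the kernel \eqref{eqn:cell_kernel} satisfies the conditions of Theorem~\ref{thm:p} if and only if
\begin{equation}\label{eqn:example}
\sum_ja_j^{p/2}<\infty .
\end{equation}
Indeed, Lemma~\ref{lem:cells}, the inequality $p\le2$, and Jensen's inequality give
\begin{equation*}
\begin{split}
\Nk(v)^p&=\Big(\sum_ja_j\Big(\int\psi_{I_j}(s)|v_s|\drm s\Big)^2\Big)^{p/2}\\
&\le\sum_ja_j^{p/2}\int\psi_{I_j}(s)|v_s|^p\drm s,
\end{split}
\end{equation*}
so \eqref{eqn:example} implies c). Conversely, inserting $g^{(j)}=b_ja_j^{1/2}\psi_{I_j}$ in \eqref{eqn:Cp} shows that $\sum_j|b_j|a_j^{1/2}\le C_p(\kernel)$ for every finite vector $b$ with $|b|_q\le1$. Hence b) implies \eqref{eqn:example}. For $1\le p_0<2$, the choice $a_j=j^{-2/p_0}$ therefore gives an integrable kernel that satisfies a) exactly when $p>p_0$.

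\section{Conclusion}\label{sec:conclusion}
For stable Mercer kernels, the well-posedness of kernel-based identification does not require a bounded input. Among inputs with locally integrable paths, almost sure continuity of the convolution operators for every stable kernel is equivalent to $\Pbb(\Omega_u)=1$, and so is almost sure existence of the estimate for all output vectors. Restricting attention to integrable kernels does not relax this condition. For stationary ergodic inputs, the condition is finite variance. When only moments of order $p\in[1,2)$ are bounded, stability of the kernel must be strengthened to $C_p(\kernel)<\infty$, which becomes the DSRI property at $p=1$.

\appendices
\section{Proof of Lemma \ref{lem:solvability}}\label{apn:solvability}
Write $\mathrm Lg:=(\Lu{t_i}(g))_{i=1}^n$ for $g\in\Dom$. For $g,h\in\Dom$, we have
\begin{equation*}
\begin{split}
\mathcal J(g+h)-\mathcal J(g)={}&2\lambda\inner{g}{h}-2(y-\mathrm Lg)^\tr\mathrm Lh\\
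&+|\mathrm Lh|_2^2+\lambda\|h\|_{\Hk}^2 .
\end{split}
\end{equation*}
Hence $g\in\Dom$ solves \eqref{eqn:problem} if and only if
\begin{equation}\label{eqn:normal}
(y-\mathrm Lg)^\tr\mathrm Lh=\lambda\inner{g}{h},\qquad\forall h\in\Dom,
\end{equation}
and there is at most one solution.

In case i), the matrix $\mathrm O$ is positive semi-definite, so \eqref{eqn:solution} is well defined. It gives $y-\mathrm Lg^\star=y-\mathrm Oc=\lambda c$, and \eqref{eqn:normal} follows.

In case ii), let $\mathcal Y$ be the set of vectors $y$ that admit a solution $g(y)$. Since \eqref{eqn:normal} is linear in $(y,g)$, the set $\mathcal Y$ is a subspace, and the residual $e(y):=y-\mathrm Lg(y)$ is linear on it. If $e(y)=0$, then \eqref{eqn:normal} with $h=g(y)$ gives $g(y)=0$, and thus $y=0$. So $e$ is injective. By \eqref{eqn:normal}, its range lies in the subspace
\begin{equation*}
\{c\in\Rbb^n:\ h\mapsto c^\tr\mathrm Lh\text{ is bounded on }\Dom\cap\Bk\}.
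\end{equation*}
By hypothesis, this subspace misses a coordinate vector. Therefore $\dim\mathcal Y\le n-1$. \qed

\section{Proof of Lemma \ref{lem:closed}}\label{apn:closed}
If $\Nk(v)<\infty$, then $gv\in\Lone$ for all $g\in\Hk$ by homogeneity. Conversely, suppose that $g\mapsto gv$ maps $\Hk$ into $\Lone$. Let $g^{(m)}\to g$ in $\Hk$ and $g^{(m)}v\to f$ in $\Lone$. The first convergence is also pointwise, and the second holds almost everywhere along a subsequence. Hence $f=gv$ almost everywhere, and the closed graph theorem gives $\Nk(v)<\infty$.

The functional $g\mapsto\int g_sv_s\drm s$ then has norm at most $\Nk(v)$. Its Riesz representer $\varphi$ satisfies
\begin{equation*}
\varphi_t=\inner{\varphi}{\kernel_t}=\int\kernel(t,s)v_s\drm s .
\end{equation*}

Finally, fix a countable dense subset of $\Bk$. By Fatou's lemma, the supremum defining $\Nk(v)$ may be restricted to this subset. When $\Nk(v)<\infty$, the same is true of $\|\varphi\|_{\Hk}=\sup_{g\in\Bk}|\int g_sv_s\drm s|$. Measurability follows from the theorems of Tonelli and Fubini. \qed

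\section{Proof of Lemma \ref{lem:weight}}\label{apn:weight}
All claims are trivial for the zero kernel, so assume $\kernel\ne0$. Then $C_p(\kernel)>0$.

By \eqref{eqn:sigma}, we have $C_1(\kernel)\le\int\kernel(s,s)^{1/2}\drm s$. If $(g^{(j)})$ is dense in $\Bk$, then $\max_{j\le r}|g^{(j)}_s|$ increases to $\kernel(s,s)^{1/2}$ as $r\to\infty$. Monotone convergence gives the reverse inequality.

Families with one member give $\kappa(\kernel)\le C_2(\kernel)^2$. For the upper bound, assume $\kappa(\kernel)<\infty$ and use the standard Gaussian averaging argument. With independent standard normal variables $\gamma_j$,
\begin{equation*}
\begin{split}
\sqrt{\tfrac2\pi}\int\big|(g^{(j)}_s)_j\big|_2\drm s
&=\Ebb\Big\|\sum_j\gamma_jg^{(j)}\Big\|_1\\
&\le\kappa(\kernel)^{1/2}\,\Ebb\Big\|\sum_j\gamma_jg^{(j)}\Big\|_{\Hk}\\
&\le\kappa(\kernel)^{1/2}\Big(\sum_j\|g^{(j)}\|_{\Hk}^2\Big)^{1/2}.
\end{split}
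\end{equation*}
This proves \eqref{eqn:C2}.

Now let $C_p(\kernel)<\infty$. For $p=1$, inequality \eqref{eqn:weight} follows from \eqref{eqn:sigma} with $w_s=\kernel(s,s)^{1/2}/C_1(\kernel)$. For $p>1$, we have $\Hk\subseteq\Lone$, and Theorem~\ref{thm:maurey} applies to this inclusion with $C=C_p(\kernel)$. Let $w$ be the resulting density. Since $q/p=q-1$, H\"older's inequality gives, for $g\in\Bk$,
\begin{equation*}
\begin{split}
\int|g_sv_s|\drm s&=\int_{\{w>0\}}|g_s|w_s^{-1/p}\cdot w_s^{1/p}|v_s|\drm s\\
&\le C_p(\kernel)\Big(\int w_s|v_s|^p\drm s\Big)^{1/p}.
\end{split}
\end{equation*}
Taking the supremum over $g$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:cells}}\label{apn:cells}
The series \eqref{eqn:cell_kernel} is a locally finite sum of Mercer kernels, so it is a Mercer kernel. Moreover, $\iint|\kernel(s,t)|\drm s\drm t=\sum_ja_j<\infty$.

Since the cells are disjoint, the map $b\mapsto\sum_jb_ja_j^{1/2}\psi_{I_j}$ is injective on $\ell^2$. Give its range the inner product of $\ell^2$. The section $\kernel_t$ is the image of $(a_j^{1/2}\psi_{I_j}(t))_j$, which has at most one non-zero entry. Its inner product with any element of the range is the value of that element at $t$. Hence the range is $\Hk$, with the stated orthonormal basis.

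The compactly supported elements correspond to the finitely supported sequences $b$. For these,
\begin{equation*}
\int g_sv_s\drm s=\sum_jb_ja_j^{1/2}\int\psi_{I_j}(s)v_s\drm s .
\end{equation*}
Taking the supremum over $|b|_2\le1$ gives \eqref{eqn:cell_norm}. \qed

\section{Proof of Lemma \ref{lem:large}}\label{apn:large}
Let $\mathcal W$ be the convex set of densities that vanish on $[0,T)$, and put $Y_w:=\int w_sv_s^2\drm s\in[0,\infty]$. We first find $w\in\mathcal W$ such that
\begin{equation}\label{eqn:large_w}
\Pbb(\{Y_w\le R\}\setminus\Omega_u)<\delta,
\end{equation}
and then discretize it. The first step adapts the minimax argument of Nikishin and Maurey \cite{nikishin,maurey}. A similar splitting of a probability space into a bounded and an unbounded part appears in \cite{brannath}.

Suppose that \eqref{eqn:large_w} fails for every $w\in\mathcal W$. In $L^2(\Pbb)$, consider
\begin{equation*}
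\mathcal K:=\{\rho:\ 0\le\rho\le\one_{\Omega\setminus\Omega_u},\ \Ebb\rho\ge\delta\}.
\end{equation*}
This set is convex, closed and bounded, and hence weakly compact. Let $\mathcal X$ consist of the bounded random variables $X$ such that $0\le X\le Y_w$ for some $w\in\mathcal W$. It is convex because $w\mapsto Y_w$ preserves convex combinations. Given $X\in\mathcal X$ and a corresponding $w$, the indicator $\rho$ of $\{Y_w\le R\}\setminus\Omega_u$ belongs to $\mathcal K$ and satisfies $\Ebb[\rho X]\le R$. By \eqref{eqn:minimax}, a single $\rho\in\mathcal K$ satisfies $\Ebb[\rho X]\le R$ for all $X\in\mathcal X$. Take $X=\min\{Y_w,m\}$ and let $m\to\infty$. Monotone convergence and Tonelli's theorem give
\begin{equation*}
\int w_s\,\Ebb[\rho v_s^2]\drm s\le R,\qquad\forall w\in\mathcal W .
\end{equation*}
Choosing normalized indicators for $w$, we conclude that $\Ebb[\rho v_s^2]\le R$ for almost every $s\ge T$. The event $A:=\{\rho\ge\delta/2\}$ then satisfies $\Ebb[v_s^2\one_A]\le2R/\delta$ for these $s$, so it is regular. It has positive probability because $\Ebb\rho\ge\delta$, and it is disjoint from $\Omega_u$ up to a null set. This contradicts $\Pbb(A\setminus\Omega_u)=0$, and \eqref{eqn:large_w} follows.

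Fix $w$ satisfying \eqref{eqn:large_w}. For $r\ge1$, partition $[T,T+r)$ into cells $I$, namely singletons in discrete time and dyadic intervals of length $2^{-r}$ in continuous time. Put $a_I:=\int_Iw_s\drm s$, so that $\sum_Ia_I\le1$. Let $v^{(r)}$ equal $\int\psi_I(t)v_t\drm t$ on each cell $I$ of this partition, and zero elsewhere. Then
\begin{equation*}
S^{(r)}:=\sum_Ia_I\Big(\int\psi_I(t)v_t\drm t\Big)^2=\int w_s\big(v^{(r)}_s\big)^2\drm s .
\end{equation*}
For every path, $v^{(r)}_s\to v_s$ at almost every $s\ge T$. In discrete time this is immediate. In continuous time, for $s\in I$ we have
\begin{equation*}
|v^{(r)}_s-v_s|\le\frac32\,2^r\int_I|v_t-v_s|\drm t,
\end{equation*}
which tends to zero at every Lebesgue point of $v$. By Fatou's lemma, $\liminf_rS^{(r)}\ge Y_w$ for every path. In particular, $Y_w\le R$ whenever $S^{(r)}\le R$ for infinitely many $r$. Therefore
\begin{equation*}
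\limsup_{r\to\infty}\Pbb(\{S^{(r)}\le R\}\setminus\Omega_u)\le\Pbb(\{Y_w\le R\}\setminus\Omega_u).
\end{equation*}
The right-hand side is less than $\delta$. It remains to take $r$ large and to discard the cells with $a_I=0$. \qed

\section{Proof of the Optimality in Theorem \ref{thm:main}}\label{apn:constant}
We adapt the classical example for the little Grothendieck constant \cite{grothendieck,pisier}. Let $\theta$ be uniformly distributed on the unit sphere of $\Rbb^d$, and put $\beta_d:=\Ebb|\theta_1|$. A standard Gaussian vector $\gamma\in\Rbb^d$ satisfies $\sqrt{2/\pi}=\Ebb|\gamma_1|=\beta_d\,\Ebb|\gamma|_2$, and $\Ebb|\gamma|_2/\sqrt d\to1$. Hence $d\beta_d^2\to2/\pi$ as $d\to\infty$.

Given $\eta>0$, partition the sphere into finitely many non-empty Borel sets of diameter at most $\eta$. Let $\mu_j$ be their probabilities, and choose a point $x_j$ in each. Take disjoint cells $I_j$ and define
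\begin{equation*}
\Phi(s):=\sum_j\mu_j\psi_{I_j}(s)x_j,\qquad\kernel(s,t):=\Phi(s)^\tr\Phi(t).
\end{equation*}
This Mercer kernel is integrable, and $\Bk=\{b^\tr\Phi:|b|_2\le1\}$. Consequently,
\begin{equation*}
\kappa(\kernel)^{1/2}=\max_{|b|_2\le1}\sum_j\mu_j|b^\tr x_j|\le\beta_d+\eta .
\end{equation*}
Let $u_{\tau-s}:=\sqrt d\,\theta^\tr x_j$ for $s\in I_j$, and let $u$ vanish at all other times. Then $M=1$. The matrix $Q:=\sum_j\mu_jx_jx_j^\tr$ has trace one, and $\Lu{\tau}(b^\tr\Phi)=\sqrt d\,b^\tr Q\theta$. It follows that
\begin{equation*}
\Ebb\|\varphi_\tau\|_{\Hk}^2=d\,\Ebb|Q\theta|_2^2=\operatorname{trace}(Q^2)\ge1/d .
\end{equation*}
Thus any constant valid in \eqref{eqn:moment} is at least $1/(d(\beta_d+\eta)^2)$. Letting $\eta\to0$ and then $d\to\infty$ gives $\pi/2$. \qed

\begin{thebibliography}{99}\footnotesize

\bibitem{ljung} L.~Ljung, \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall, 1999.

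\bibitem{aronszajn} N.~Aronszajn, ``Theory of reproducing kernels,'' \emph{Trans. Amer. Math. Soc.}, vol.~68, pp.~337--404, 1950.

\bibitem{wahba} G.~Wahba, \emph{Spline Models for Observational Data}. SIAM, 1990.

\bibitem{pillonetto2010} G.~Pillonetto and G.~De~Nicolao, ``A new kernel-based approach for linear system identification,'' \emph{Automatica}, vol.~46, pp.~81--93, 2010.

\bibitem{pillonetto2014} G.~Pillonetto, F.~Dinuzzo, T.~Chen, G.~De~Nicolao, and L.~Ljung, ``Kernel methods in system identification, machine learning and function estimation: A survey,'' \emph{Automatica}, vol.~50, pp.~657--682, 2014.

\bibitem{dinuzzo} F.~Dinuzzo, ``Kernels for linear time invariant system identification,'' \emph{SIAM J. Control Optim.}, vol.~53, pp.~3299--3317, 2015.

\bibitem{carmeli} C.~Carmeli, E.~De~Vito, and A.~Toigo, ``Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem,'' \emph{Anal. Appl.}, vol.~4, pp.~377--408, 2006.

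\bibitem{bisiacco2020} M.~Bisiacco and G.~Pillonetto, ``Kernel absolute summability is only sufficient for RKHS stability,'' arXiv:1909.02341, 2019.

\bibitem{bisiacco2023} M.~Bisiacco and G.~Pillonetto, ``Absolute integrability of Mercer kernels is only sufficient for RKHS stability,'' arXiv:2305.01411, 2023.

\bibitem{dsri} M.~Khosravi and R.~S. Smith, ``Diagonally square root integrable kernels in system identification,'' arXiv:2302.12929, 2023.

\bibitem{source} M.~Khosravi and R.~S. Smith, ``The existence and uniqueness of solutions for kernel-based system identification,'' arXiv:2204.08092, 2022.

\bibitem{representer} G.~Pillonetto and M.~Bisiacco, ``Kernel-based linear system identification: When does the representer theorem hold?'' \emph{Automatica}, vol.~159, 2024.

\bibitem{grothendieck} A.~Grothendieck, ``R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques,'' \emph{Bol. Soc. Mat. S\~ao Paulo}, vol.~8, pp.~1--79, 1953.

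\bibitem{nikishin} E.~M. Nikishin, ``Resonance theorems and superlinear operators,'' \emph{Russian Math. Surveys}, vol.~25, no.~6, pp.~125--187, 1970.

\bibitem{maurey} B.~Maurey, ``Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$,'' \emph{Ast\'erisque}, vol.~11, 1974.

\bibitem{kvaratskhelia} V.~V. Kvaratskhelia, ``Unconditional convergence of functional series in problems of probability theory,'' \emph{J. Math. Sci.}, vol.~200, pp.~143--294, 2014.

\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp.~171--176, 1958.

\bibitem{albiac} F.~Albiac and N.~J. Kalton, \emph{Topics in Banach Space Theory}. Springer, 2006.

\bibitem{pisier} G.~Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol.~49, pp.~237--323, 2012.

\bibitem{orno} P.~{\O}rno, ``A note on unconditionally converging series in $L_p$,'' \emph{Proc. Amer. Math. Soc.}, vol.~59, pp.~252--254, 1976.

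\bibitem{fernandez} C.~Fern\'andez, A.~Galbis, and E.~Primo, ``Unconditionally convergent multipliers and Bessel sequences,'' arXiv:1603.03216, 2016.

\bibitem{pietsch} A.~Pietsch, ``Absolut $p$-summierende Abbildungen in normierten R\"aumen,'' \emph{Studia Math.}, vol.~28, pp.~333--353, 1967.

\bibitem{brannath} W.~Brannath and W.~Schachermayer, ``A bipolar theorem for $L^0_+(\Omega,\mathcal F,\mathbb P)$,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math., vol.~1709. Springer, 1999, pp.~349--354.

\end{thebibliography}
\end{document}
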